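# The Rate of Watermarking on a Circle: Half the Collision Entropy for ArcMark, Near Capacity for Concave Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** ArcMark embeds a message in language model output by placing the tokens on a circle and solving an optimal transport problem with the Sinkhorn algorithm, using arc length as the cost. Its rate is known for one source, a fair choice between two tokens, on which it achieves capacity. We determine its rate for every i.i.d. source up to an absolute additive constant, in the limit of fine resolution and vanishing regularization. The leading term is *half the collision entropy* of the next-token distribution, and no choice of regularization improves on it. ArcMark therefore loses half of capacity on large flat distributions, and its rate can stay bounded while capacity diverges. Every strictly convex cost obeys the same law. In contrast, every strictly concave cost comes within 6.75 nats of capacity on every source that treats token labels symmetrically. So does another optimal solution of ArcMark's own transport problem. An explicit one-pass rule reduces this gap to 2.15 nats.

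## I. Introduction

A multi-bit watermark lets the provider of a large language model (LLM) write a message into generated text and recover it later without the model or the prompt. The watermark is *distortion-free* if averaging over the key leaves each next-token distribution unchanged. Its *rate* is the amount of information that one token carries reliably.

Gilani et al. [1] derived the capacity of this problem and proposed ArcMark. Their scheme places tokens and code symbols on a circle, and it emits a token as near to the current symbol as distortion-freeness permits. They prove that ArcMark achieves capacity when every next-token distribution is uniform on a random pair of tokens. Language models usually offer more candidates, with unequal probabilities. We therefore ask:

**Q1)** What rate does ArcMark achieve on a general source?

**Q2)** If it falls short of capacity, is the cause the circle, the cost, or the solver?

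The answers depend on a degeneracy of the arc-length cost. When two tokens send mass in the same direction along a common arc, they can trade destinations for free. One optimal plan moves nearly all mass a long way. Another keeps most mass near its token and moves a small part very far. The two plans have the same cost and very different rates. The Sinkhorn regularizer is the mutual information between the channel input and the token, so the solver chooses the least informative optimal plan.

Our contributions are as follows:

- We determine the rate of ArcMark, and of every strictly convex cost, up to an absolute constant. The upper bound for ArcMark holds even if the decoder knows the model.
- We prove that every strictly concave cost is within a constant of capacity on symmetric sources, and within a logarithmic term on all sources. The constant depends on neither the cost nor the vocabulary.
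- We analyze a rule that needs no transport solver. Its expected score is exactly the Shannon entropy plus a correction from the birthday problem.
- We show that ArcMark's share of capacity can tend to zero even with only two candidate tokens.

The circle thus costs at most a constant on symmetric sources. The unbounded loss comes from combining a linear cost with entropic tie-breaking.

### 1.1. Related Work

**Watermarking by Optimal Transport.** Tsur et al. [2] use transport for zero-bit watermarks. The textGrain watermark [3] uses the identity between the Sinkhorn regularizer and mutual information to control diversity. Variants of the capacity problem appear in [4, 5]. We know of no evaluation of ArcMark's rate beyond [1, Theorem 4.3].

**Functional Representations.** Our upper bound on capacity is a case of an inequality of Li and El Gamal [6]. Hill et al. [7] show that this inequality is tight within one nat, using rejection sampling with an unbounded shared sequence. Capacity itself is therefore already known within a constant. We study what transport on a circle can achieve, where one random rotation must restore the token distribution for every placement of the tokens.

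**Transport in One Dimension.** The closest mathematical work is by Holroyd, Janson and Wästlund [8]. They match unit-mass Poisson points on the line under power costs and find a transition at exponent one. Below that exponent, they bound the tail of the matching distance with a constant that depends on the exponent. We use a similar representation by levels of a walk. Our bounds allow arbitrary masses, are uniform over concave costs, and control the entropy of the displacement.

On the line, Di Marino and Louet [9] identify the limit of entropic regularization for the distance cost, and Juillet [10] identifies the limit of concave costs. The plan in Appendix B is a circular version of the former. Our one-pass rule is a weighted, circular form of the extra head rule [11, 12].

## II. Problem Statement

**Notation.** Logarithms are natural, $h$ is differential entropy, and $\{x\}$ is the fractional part of $x$. The circle is $\mathbb T=\mathbb R/\mathbb Z$, with arc distance $d\le 1/2$. For a distribution $q$ on $[1:N]$, put
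$$H_1(q)=-\sum_j q_j\log q_j,\qquad H_2(q)=-\log\sum_j q_j^2 .$$
These are the Shannon and collision entropies. Every $O(1)$ is bounded by an absolute constant.

As in [1], a *source* is a random distribution $Q$, drawn independently at each step and revealed only to the encoder. Write $\bar H_i=\mathbb E H_i(Q)$. The source is *symmetric* if its law is invariant under relabeling the tokens. By [1, Theorem 4.1],
$$R_{\rm cap}=\max I(W;X),$$
where $W$ is independent of $Q$, the token $X$ is a function of $(W,Q)$, and $X$ has conditional law $Q$ given $Q$.

At each step, the side information consists of independent uniform points $A_1,\dots,A_N,V\in\mathbb T$. Token $j$ sits at $A_j$. A *plan* for $(q,A)$ is a coupling of $X\sim q$ with a uniform $Z\in\mathbb T$. A scheme chooses a plan measurably for each $(q,A)$.

To send a code symbol $C\in\mathbb T$, the encoder sets $Z=C+V$ and samples $X$ from the plan given $Z$. This is distortion-free for every $A$ and $C$. The decoder computes
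$$A_X-V=C+D,\qquad D=A_X-Z\in[-1/2,1/2).$$
The noise $D$ is independent of $C$. The *rate* of the scheme is the capacity of this additive channel,
$$R=-h(D)\le R_{\rm cap}.$$
A decoder that sees all of $(X,V,A,Q)$ is still limited by
$$I(C;X\mid V,A,Q)\le I(Z;X\mid A,Q)=:R^+ .$$
In particular, $R\le R^+$.

ArcMark places the tokens on a grid by a random permutation, and it uses $p$ code symbols and $r$ rotations. The model above is its fine-resolution version. Corollary 4.2 transfers our upper bound to the discrete scheme.

## III. Transport Plans on the Circle

A *cost* is a continuous, strictly increasing function $c$ on $[0,\infty)$. We compare four ways of choosing a plan for fixed $(q,A)$.

1. **ArcMark.** With regularization $\eta>0$, the Sinkhorn algorithm minimizes $\mathbb E|D|+\eta I(X;Z)$. For $\eta=0$ we take the limiting plan, which minimizes $I(X;Z)$ among the minimizers of $\mathbb E|D|$.
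2. **General cost.** Take any minimizer of $\mathbb E\,c(|D|)$.
3. **Concave tie-breaking.** Among the minimizers of $\mathbb E|D|$, take one that minimizes $\mathbb E\sqrt{|D|}$. This plan also solves ArcMark's transport problem exactly.
4. **Sweep.** Walk counterclockwise from $Z$, adding up the probabilities of the tokens passed. Emit the first token at which this sum reaches the distance walked.

Formally, let $S_z(t)$ be the mass of the tokens in $(z,z+t]$. The sweep emits the token at $Z+T$, where
$$T=\min\{t>0:S_Z(t)\ge t\}\le 1 .$$
It takes one pass over the tokens in circular order. Lemma A.1 shows that it is a plan, so it is exactly distortion-free.

## IV. Rates of Watermarking on the Circle

The first theorem, proved in Appendix B, answers Q1.

**Theorem 4.1.** The following hold for every source.

(a) ArcMark with any $\eta\ge0$ satisfies $R\le R^+\le \frac12\bar H_2+\log(2e)$.

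(b) Every strictly convex cost satisfies $R\le\frac12\bar H_2+\log 2$. For $c(x)=x^2$, the noise has exactly the law of $\sum_jQ_jU_j$, where the $U_j$ are uniform on $[-1/2,1/2]$ and independent of each other and of $Q$.

(c) For ArcMark with $\eta=0$, and for every strictly convex cost,
$$R=\tfrac12\bar H_2-H(M)+O(1),\qquad M=\big\lfloor \tfrac12H_2(Q)\big\rfloor .$$

Here $H(M)$ is the entropy of the integer random variable $M$. It is the price of not knowing the noise scale. It vanishes when the sorted probabilities are fixed, and it never exceeds $1+\log(1+\bar H_2/2)$.

**Corollary 4.2.** Suppose $Q$ has at most $k$ nonzero entries and $N>\binom k2$. For all $p$, $r$ and $\eta>0$, and for any decoder, the rate of discrete ArcMark is at most
$$\frac{\frac12\bar H_2+\log(2e)}{1-\binom k2/N}+\frac1\eta\Big(\frac1N+\frac1r\Big).$$

We turn to Q2. Draw tokens independently from $q$, and let $K$ be the number of draws before the first repeated token. The following identity is proved in Appendix C.

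**Theorem 4.3.** For every $q$, the sweep distance satisfies
$$\mathbb E\log\frac1T=H_1(q)+\mathbb E\frac1K .$$

This gives a decoder that needs no knowledge of the source. Use independent uniform codewords, and score each one by the sum of $\log(1/\{A_X-V-C\})$ over the text. The true codeword has mean score $m=\bar H_1+\mathbb E[1/K]$ per token. A wrong codeword has independent standard exponential scores. When $m>1$, the law of large numbers and the Chernoff bound show that every rate below $m-1-\log m$ is achieved.

For a sharper comparison with capacity, let $U$ be an independent uniform variable on $(0,1)$, and define
$$\xi=Q_XU,\qquad \Lambda=-h(\xi).$$
The density of $\xi$ is $n(t)=\mathbb E\,\#\{j:Q_j>t\}$, so $\Lambda$ depends only on the source. The next two results are proved in Appendix D.

**Theorem 4.4.** For every source, the sweep satisfies $R\ge\Lambda-2.15$. Every strictly concave cost satisfies $R\ge\Lambda-6.75$, and so does concave tie-breaking.

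**Corollary 4.5.** Let $\kappa=2.15$ for the sweep and $\kappa=6.75$ for the other schemes in Theorem 4.4. On every symmetric source,
$$R\ge R_{\rm cap}-\kappa .$$
On every source, $R\ge R_{\rm cap}-\log(1+R_{\rm cap})-\kappa$.

## V. Examples

In each example, a fixed list of probabilities is assigned to uniformly random distinct tokens. The bounds for ArcMark hold for every $\eta\ge0$.

### 5.1. Flat Distributions

For $k$ equally likely tokens, $\Lambda=\log k$. The sweep achieves at least $\log k-2.15$, while ArcMark achieves at most $\frac12\log k+1.70$. With $\eta=0$, ArcMark's share of capacity tends to exactly $1/2$ as $k\to\infty$. Under concave tie-breaking, the share tends to $1$.

### 5.2. One Likely Token and a Long Tail

Give one token probability $1/2$, and give $k$ others probability $1/(2k)$ each. Then $\Lambda=\frac{k+1}{2k}\log(k+1)$, so the sweep's rate grows without bound. Since $H_2\le\log4$, ArcMark's rate stays below $2.39$.

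### 5.3. Two Unequal Tokens

At low entropy, additive constants are uninformative. Appendix E treats the basic case directly.

**Proposition 5.1.** For probabilities $(1-\epsilon,\epsilon)$ with $0<\epsilon\le1/2$, ArcMark satisfies
$$R\le4\epsilon^2\log\frac{e}{2\epsilon}.$$
The sweep has rate $(2\log2-1)\epsilon+O(\epsilon^2)$ as $\epsilon\to0$, and rate $\log2-\frac12$ at $\epsilon=1/2$.

The last value is the large-vocabulary capacity of about $0.2787$ bits found in [1]. The sweep thus matches ArcMark on the source where ArcMark is optimal. As the pair becomes unbalanced, it outperforms ArcMark by an unbounded factor.

## VI. Conclusion

The curvature of the cost decides which entropy a circular watermark can use. Strictly convex costs are limited to half the collision entropy, while strictly concave costs approach capacity. Arc length admits both behaviors, and the Sinkhorn algorithm selects the first. The corresponding laws for tori and spheres of higher dimension remain open.

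**Limitations.** The analysis uses the i.i.d. model of [1] and assumes unedited text. The achievability results use a continuous rotation; with $r$ rotations, the rate cannot exceed $\log r$. We do not claim that the additive constants are optimal. They are too large to predict the gain on a particular LLM, and we report no experiments.

# Appendix

## A. The Discrepancy Function

Fix $q$ and discard the tokens of probability zero. Let $k$ be the number that remain, and put $\sigma=\|q\|_2=e^{-H_2(q)/2}$. The positions $A_j$ are almost surely distinct. Define
$$G(z)=\sum_jq_j\big(\tfrac12-\{z-A_j\}\big).$$
This function has mean zero and slope $-1$ between tokens. At $A_j$ it jumps up across an interval $\mathcal I_j$ of length $q_j$. Hence $G(z+t)-G(z)=S_z(t)-t$. The law of $S_z$ does not depend on $z$, and we write $S=S_0$.

For all but finitely many levels $y$, the solutions of $G(z)=y$ alternate around the circle with the jumps across $y$. Let $\ell(y)$ be the number of each. Given $A$, the function $\ell$ is then the density of both of the following variables:

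- $G(Z)$, for uniform $Z$;
- a uniform point $\Gamma$ of $\mathcal I_X$, for $X\sim q$.

**Lemma A.1.** The sweep is a plan. Averaging over $A$, for $0<t\le1$,
$$\Pr(T>t)=\mathbb E\big(1-S(t)/t\big)^+. \tag{1}$$

*Proof.* The sweep sends $z$ to the next jump across level $G(z)$. By alternation, $G$ maps the points sent to token $j$ bijectively onto $\mathcal I_j$, up to finitely many exceptions. The slope is $-1$, so these points have total length $q_j$.

The ballot theorem [13, §13] applies to any nondecreasing step process on $[0,t]$ that starts at zero and has cyclically exchangeable increments. It gives
$$\Pr\big(S(s)\le s\text{ for all }s\le t\mid S(t)\big)=(1-S(t)/t)^+ .$$
Equality $S(s)=s$ at a jump has probability zero, so (1) follows. ∎

For sets of tokens, write $q_J=\sum_{j\in J}q_j$ and
$$\Delta_Bf=\sum_{J\subseteq B}(-1)^{|B\setminus J|}f(q_J).$$
With the convention $0^0=1$, the binomial theorem gives
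$$t^{|J|}(1-t)^{k-|J|}=\sum_{B\supseteq J}(-1)^{|B\setminus J|}t^{|B|}. \tag{2}$$
Let $f$ be a polynomial of degree $m$ with leading coefficient $\alpha$. For $|B|=m$, the $m$-fold difference $\Delta_Bf$ equals $\alpha\,m!\prod_{j\in B}q_j$. The event $K\ge m$ says that $m$ draws are distinct. Therefore
$$\sum_{|B|=m}\Delta_Bf=\alpha\Pr(K\ge m). \tag{3}$$

**Lemma A.2.** $\mathbb E\int\ell^2=\mathbb EK\le2/\sigma$.

*Proof.* We have $\mathbb E\int\ell^2=\mathbb E\,\ell(G(Z))$, which is the expected number of $t\in[0,1)$ with $S(t)=t$. Each such $t$ corresponds to a proper subset $J$ such that the tokens in $(0,q_J]$ are exactly those of $J$. Adding the term for the full set, and using (2) and (3),
$$1+\mathbb E\int\ell^2=\sum_Jq_J^{|J|}(1-q_J)^{k-|J|}=\sum_B\Delta_B\big[x^{|B|}\big]=1+\mathbb EK .$$
This summation is an identity of Hurwitz; see [14].

The remaining step is a known birthday bound [15], which we prove for completeness. Expanding the product below gives
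$$1+\mathbb EK=\int_0^\infty e^{-u}\prod_j(1+q_ju)\,du .$$
The function $(x-\log(1+x))/x^2=\int_0^1 s(1+sx)^{-1}ds$ is decreasing, and $q_j\le\sigma$. Hence
$$q_ju-\log(1+q_ju)\ge\frac{q_j^2}{\sigma^2}\big(\sigma u-\log(1+\sigma u)\big).$$
Summing over $j$ bounds the integrand by $(1+\sigma u)e^{-\sigma u}$, whose integral is $2/\sigma$. ∎

**Lemma A.3.** For $0<L\le1$, let $O_L=\sup_{[0,L]}G-\inf_{[0,L]}G$. Then
$$\mathbb EO_L=2\,\mathbb E\min(T,L),\qquad \mathbb EO_1\le\pi\sigma/2 .$$

*Proof.* Put $Y(t)=t-S(t)=G(0)-G(t)$. Its running supremum is continuous. It grows at unit speed at the times $t$ when $Y(t)$ exceeds all earlier values, and it is otherwise constant. Reflecting $[0,t]$ shows that this event has probability
$$\Pr(Y>0\text{ on }(0,t])=\Pr(T>t).$$
Thus $\mathbb E\sup_{[0,L]}Y=\mathbb E\min(T,L)$. Reflecting $[0,L]$ shows that $Y(L)-\inf Y$ has the law of $\sup Y$. Since $\mathbb EY(L)=0$, the first claim follows.

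The variable $S(t)$ has mean $t$ and variance $\sigma^2t(1-t)$. By (1),
$$2\,\mathbb ET=\int_0^1\frac{\mathbb E|S(t)-t|}{t}\,dt\le\sigma\int_0^1\sqrt{\frac{1-t}t}\,dt=\frac{\pi\sigma}2 .\qquad∎$$

## B. Proof of Theorem 4.1 and Corollary 4.2

*Part (a).* Fix $(q,A)$. By its definition, the Sinkhorn plan has no more mutual information than any minimizer of $\mathbb E|D|$. It suffices to construct one minimizer with small mutual information.

Subtract a median from $G$ to obtain a function $F$ that is positive on half of the circle and negative on half. Split the jump of $F$ at $A_j$ into its part $q_j^+$ above zero and its part $q_j^-$ below zero. Draw $X=j$ with probability $q_j$. Walk from $A_j$, counterclockwise with probability $q_j^+/q_j$ and clockwise otherwise. Stop at rate $1/|F|$ per unit length, and call the stopping point $Z$.

The integral of the stopping rate diverges as $F$ approaches zero. Counterclockwise walks therefore remain in $\{F>0\}$, and clockwise walks remain in $\{F<0\}$.

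On a component of $\{F>0\}$, let $\rho(z)$ be the probability that the walk passes $z$. At the initial jump, $\rho=F$. Between tokens, $\rho'=-\rho/F$ and $F'=-1$, so $\rho/F$ is constant. At later tokens, both functions jump by $q_j$. Thus $\rho=F$, and the stopping density is $\rho/F=1$. The same argument applies on $\{F<0\}$. So $Z$ is uniform and we have a plan.

Because we subtracted a median, there is a 1-Lipschitz function $\varphi$ on $\mathbb T$ with $\varphi'=\operatorname{sign}F$. It increases at unit speed along each walk, so $|D|=\varphi(Z)-\varphi(A_X)$. Every plan has $\mathbb E|D|\ge\mathbb E\varphi(Z)-\mathbb E\varphi(A_X)$, and the right side depends only on the marginals. Our plan is therefore a minimizer.

Given the token and the direction, $Z$ has density $e^{-\Theta(z)}/|F(z)|$, where $\Theta$ is the accumulated stopping rate. The variable $\Theta(Z)$ is standard exponential. Since $h(Z)=0$,
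$$I(X;Z)\le-h(Z\mid X,\text{direction})=\mathbb E\log\frac1{|F(Z)|}-1 .$$
The density of $F(Z)$ is a translate of $\ell$. For $a>0$, we have $\int(\log^+(a/|y|))^2dy=4a$, so the Cauchy–Schwarz inequality gives
$$\mathbb E\log\frac a{|F(Z)|}\le 2\sqrt a\,\|\ell\|_2 .$$
Taking $a=\|\ell\|_2^{-2}$ yields $I(X;Z)\le1+\log\int\ell^2$. By Jensen's inequality and Lemma A.2, the average over $A$ is at most $\log(2e/\sigma)$. Averaging over $Q$ proves (a).

*Part (b).* Take the positions in $[0,1)$. The intervals $A_j+\mathcal I_j$ tile an interval of length one. Hence, for each real $\theta$,
$$Z=A_X+\Gamma-\theta\pmod 1 \tag{4}$$
defines a plan. These are the plans that preserve cyclic order. For strictly convex $c$, the theorem of [16] states that the minimum transport cost on the circle is $\min_\theta\mathbb E\,c(|\Gamma-\theta|)$, attained by (4). The minimizing $\theta$ lies between $\inf G$ and $\sup G$, so $|D|\le O_1$.

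The optimal plan is unique. By Kantorovich duality, there are numbers $\psi_j$ such that every optimal plan assigns almost every $z$ only to tokens minimizing $c(d(z,A_j))-\psi_j$. The difference of two such functions is strictly monotone on each of at most four arcs covering the circle. Ties therefore have measure zero.

The variable $\Gamma$ ranges over an interval of length $O_1\le1$, so reduction modulo one preserves its entropy. For fixed $(q,A)$,
$$-h(D)=\int\ell\log\ell\le\log\int\ell^2 .$$
Now use $h(D)\ge h(D\mid Q,A)$, Jensen's inequality and Lemma A.2.

For $c(x)=x^2$, the minimizer is $\theta=\int G=0$. Thus
$$-D=\Gamma=q_XU'+\sum_{j\ne X}q_j\big(\tfrac12-\{A_X-A_j\}\big),$$
where $U'$ is an independent uniform variable on $[-1/2,1/2]$. Given $q$, the token $X$ is independent of $A$. So, given $X$, the coefficients of all the $q_j$ are independent and uniform on $[-1/2,1/2]$.

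*Part (c).* For each $q$, both kinds of scheme satisfy
$$\mathbb E\big[|D|\mid Q=q\big]\le\pi\sigma/2,\qquad h(D\mid Q=q)\ge\log\sigma-\log(2e).$$
For convex costs, the first bound follows from Lemma A.3. It then holds for ArcMark with $\eta=0$, which minimizes $\mathbb E|D|$. The second bound is (a) or (b) applied to the constant source $q$.

Put $\tilde D=e^MD$, and note that $1/e<e^M\sigma\le1$. The first bound gives $\mathbb E|\tilde D|\le\pi/2$, and hence $h(\tilde D)\le\log(\pi e)$. Together with the second,
$$-1-\log(2e)\le h(\tilde D\mid M)\le h(\tilde D)\le\log(\pi e).$$
Therefore
$$R=\mathbb EM-h(\tilde D\mid M)-I(M;D)=\tfrac12\bar H_2-H(M)+H(M\mid D)+O(1).$$

It remains to bound $H(M\mid D)$. Gibbs' inequality with the density $|v|^{-1/2}e^{-|v|}/(2\sqrt\pi)$ gives
$$h(\tilde D)\le\tfrac12\mathbb E\log|\tilde D|+\mathbb E|\tilde D|+\log(2\sqrt\pi).$$
So $\mathbb E\log|\tilde D|$ is bounded below. Also $\mathbb E\log^+|\tilde D|\le\pi/2$. The integer
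$$\lfloor\log|\tilde D|\rfloor=M+\lfloor\log|D|\rfloor$$
thus has bounded mean absolute value, and hence bounded entropy. Together with $D$, it determines $M$. So $H(M\mid D)=O(1)$. ∎

*Proof of Corollary 4.2.* Let $\Pi$ be ArcMark's permutation. Distortion-freeness makes $X$ independent of $C$ given $(Q,\Pi)$. Any decoder is therefore limited by $I(Z;X\mid C,Q,\Pi)$. Given $C$, the input $Z$ is uniform on a grid of $r$ points.

Fix $q$ and $C$. Round the continuous positions to multiples of $1/N$. They remain distinct with probability at least $1-\binom k2/N$. Conditioned on that event, they have the law given by $\Pi$.

Take the plan from part (a), and round $Z$ to its grid. This does not increase mutual information. The two roundings change each distance by at most $\delta=(1/N+1/r)/2$. The discrete and continuous optimal costs also differ by at most $\delta$. The rounded plan is thus within $2\delta$ of optimal, so the mutual information of the discrete Sinkhorn plan exceeds its own by at most $2\delta/\eta$. Average the bound from part (a), conditioned on distinctness. ∎

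## C. Proof of Theorem 4.3

The tokens in $(0,t]$ form the set $J$ with probability $t^{|J|}(1-t)^{k-|J|}$. By (1) and (2),
$$\Pr(T>t)=\sum_Bt^{|B|-1}\Delta_B\big[(t-x)^+\big].$$
The empty set contributes $1$. Hence
$$\mathbb E\log\frac1T=\int_0^1\frac{\Pr(T\le t)}t\,dt=-\sum_{B\ne\emptyset}\int_0^1t^{|B|-2}\Delta_B\big[(t-x)^+\big]\,dt .$$
A singleton $\{j\}$ contributes
$$\int_0^1\frac{\min(t,q_j)}t\,dt=q_j-q_j\log q_j .$$
These terms sum to $1+H_1(q)$.

For $m\ge2$ and $0\le x\le1$,
$$\int_0^1t^{m-2}(t-x)^+dt=\frac{1-x^m}m-\frac{x-x^m}{m-1}.$$
This is a polynomial of degree $m$ with leading coefficient $\frac1{m-1}-\frac1m$. By (3), the sets with at least two elements contribute
$$-\sum_{m\ge2}\Big(\frac1{m-1}-\frac1m\Big)\Pr(K\ge m)=\mathbb E\frac1K-1 .$$
Adding the two contributions proves the theorem. ∎

## D. Proof of Theorem 4.4 and Corollary 4.5

We first show that concave plans keep mass near its token on a logarithmic scale. We then convert this estimate into a rate.

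**Lemma D.1.** For every $q$, under any strictly concave cost or under concave tie-breaking,
$$\mathbb E\log\frac1{|D|}\ge H_1(q)-3 .$$

*Proof. Step 1: an exchange argument* (compare [8, 17]). Fix $A$, and let $\Sigma_j$ be the support of $Z$ given $X=j$. Suppose $y\in\Sigma_i$ and $d(A_i,y)<1/2$. Suppose also that $z\in\Sigma_j$ lies strictly inside the shortest arc from $A_i$ to $y$. We claim that
$$d(z,A_j)\le d(z,A_i). \tag{5}$$

Put $u=d(z,A_i)$, $u'=d(z,A_j)$ and $v=d(z,y)>0$. If $u'>u$, every strictly concave cost satisfies
$$c(d(z,A_i))+c(d(y,A_j))\le c(u)+c(u'+v)<c(u+v)+c(u').$$
The right side is the cost of the original two assignments. For arc length, the same inequality holds weakly. The geometric conditions persist under small changes of $y$ and $z$, so we may exchange the tokens on small equal masses near these points. This strictly lowers every strictly concave cost and does not raise $\mathbb E|D|$. It contradicts either choice of plan, which proves (5).

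*Step 2: long displacements in a window.* Fix an open arc $\mathcal W$ of length $L\le1/2$. Call $z$ *far* if $z\in\Sigma_j$ for some $j$ with $d(z,A_j)\ge L$.

Let $z<z'$ be far points in $\mathcal W$. A token strictly between them is at distance less than $L$ from both. By (5), it sends no mass past either one. All of its mass therefore lies in $[z,z']$, with displacement less than $L$. Hence
$$\Pr\big(|D|\ge L,\ Z\in[z,z']\mid A\big)\le z'-z-\sum_{A_i\in(z,z')}q_i=G(z)-G(z'-).$$

On the event $|D|\ge L$, the point $Z$ is almost surely far. Let $z$ and $z'$ approach the extreme far points of $\mathcal W$. We find that $\Pr(|D|\ge L,\ Z\in\mathcal W\mid A)$ is at most the oscillation of $G$ on $\mathcal W$. It is also at most $L$. Averaging over $A$ and over a uniform position of the window gives
$$L\Pr(|D|\ge L)\le\mathbb E\min(L,O_L). \tag{6}$$
For $1/2<L\le1$, the left side vanishes, so (6) still holds.

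*Step 3: removing the large jumps.* We have
$$(O_L-L)^+\ge\sum_{A_j\in(0,L]}(q_j-L)^+ . \tag{7}$$
If exactly one term on the right is positive, this follows from $O_L\ge q_j$. If two or more are positive, it follows from $O_L\ge S(L)-L$.

The right side of (7) has mean $L\sum_j(q_j-L)^+=L\Pr(\xi>L)$. Write $\min(L,O_L)=O_L-(O_L-L)^+$, and combine (6), (7) and Lemma A.3:
$$\Pr(|D|<L)\ge2\,\mathbb E(1-T/L)^+-\Pr(\xi\le L).$$
Integrate against $dL/L$ on $(0,1)$. Since $\mathbb E\log(1/\xi)=H_1(q)+1$, we obtain
$$\mathbb E\log\frac1{|D|}\ge2\,\mathbb E\Big[\log\frac1T-1+T\Big]-H_1(q)-1 .$$
By Theorem 4.3, this is at least $H_1(q)-3$. ∎

From now on, $Q$ is random.

**Lemma D.2.** Let $\tau\in(0,1]$ have a density. Suppose that $\Pr(\tau\le t)\le\Pr(\xi\le t)$ for all $t$, and that $\mathbb E\log\tau\le\mathbb E\log\xi+a$. Then, for $0<b<1$,
$$-h(\tau)\ge\Lambda+1-\frac{a-\log b}{1-b}.$$

*Proof.* Put $s=1/(1-b)$. The function $w(t)=\min\{1,(b/t)^s\}$ is a probability density on $(0,\infty)$. Let $\omega$ be an independent variable with this density, and let $g$ be the density of $Q_X\omega$.

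The function $t^sw(t)$ is nondecreasing, and hence so is $t^sg(t)$. Gibbs' inequality and the two hypotheses give
$$-h(\tau)\ge\mathbb E\log g(\tau)=\mathbb E\log\big(\tau^sg(\tau)\big)-s\,\mathbb E\log\tau\ge\mathbb E\log g(\xi)-sa .$$
By data processing for relative entropy,
$$\Lambda-\mathbb E\log g(\xi)=\mathrm{KL}(Q_XU\,\|\,Q_X\omega)\le\mathrm{KL}(U\,\|\,\omega)=-s\log b-1 .$$
Combining the two displays proves the lemma. ∎

*Proof of Theorem 4.4.* Take $\tau=T$ for the sweep and $\tau=2|D|$ for the other schemes. In both cases $h(D)\le h(\tau)$.

The event $\{X=j,\ \tau\le t\}$ confines $Z$ to an arc of length $t$ determined by $A_j$. Thus
$$\Pr(\tau\le t)\le\mathbb E\sum_j\min(Q_j,t)=\Pr(\xi\le t).$$
Also $\mathbb E\log\xi=-\bar H_1-1$.

For the sweep, Theorem 4.3 allows $a=1$ in Lemma D.2. With $b=1/3$, the loss is $\frac32(1+\log3)-1<2.15$.

For the other schemes, Lemma D.1 allows $a=4+\log2$. With $b=1/8$, the loss is $\frac{32}7(1+\log2)-1<6.75$. ∎

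*Proof of Corollary 4.5.* By [6, Proposition 1], every $W$ allowed in the capacity formula satisfies
$$H(X\mid W)\ge-\sum_j\int_0^1\Pr(Q_j>t)\log\Pr(Q_j>t)\,dt .$$
For a symmetric source, $\Pr(Q_j>t)=n(t)/N$ and $H(X)=\log N$. Hence $R_{\rm cap}\le\int n\log n=\Lambda$, and Theorem 4.4 gives the first claim.

For a general source, $I(W;X)\le I(W;X\mid Q)\le\bar H_1$. The variable $\log(1/\xi)$ is nonnegative with mean $\bar H_1+1$, so its differential entropy is at most $1+\log(1+\bar H_1)$. Therefore
$$\Lambda=\bar H_1+1-h(\log\xi)\ge\bar H_1-\log(1+\bar H_1).$$
Since $x-\log(1+x)$ is increasing, the second claim follows. ∎

## E. Proof of Proposition 5.1

*ArcMark.* Let token 2 have probability $\epsilon$, and put $w(z)=\Pr(X=2\mid Z=z,A)$. The function $d(z,A_2)-d(z,A_1)$ attains its minimum on the whole arc from $A_2$ to the antipode of $A_1$. The length $\lambda$ of this arc is uniform on $[0,1/2]$.

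For $\eta>0$, the Sinkhorn plan makes $w$ a decreasing logistic function of this difference. So $w$ is constant and maximal on the arc. Since $\int w=\epsilon$, we get
$$w\le\min(1,\epsilon/\lambda).$$
The bound also holds for $\eta=0$. When $\lambda>\epsilon$, the optimal plans are those that use token 2 only on the arc, and spreading it evenly minimizes mutual information.

The density of $D$ is $f=1-g_1+g_2$, where $g_j(y)=\mathbb E\,w(A_j-y)$. We have $\int g_j=\epsilon$ and
$$0\le g_j\le\mathbb E\min(1,\epsilon/\lambda)=2\epsilon\log\frac e{2\epsilon}.$$
Therefore
$$R=\int f\log f\le\int(f-1)^2\le\int(g_1^2+g_2^2)\le4\epsilon^2\log\frac e{2\epsilon}.$$

*Sweep.* Consider the intervals $(0,\epsilon)$, $(\epsilon,1-\epsilon)$ and $(1-\epsilon,1)$. By (1), $\Pr(T>t)$ equals $(1-t)^2$, $(1-\epsilon)(1-t)$ and $t(1-t)$ on them, respectively. The density of $T$ therefore equals $2(1-t)$, $1-\epsilon$ and $2t-1$.

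The three intervals contribute $2\epsilon\log2$, $-\epsilon$ and $0$ to $R=-h(T)$, each up to $O(\epsilon^2)$. At $\epsilon=1/2$, the density is a rearrangement of $2t$ on $(0,1)$, so
$$R=\int_0^12t\log(2t)\,dt=\log2-\tfrac12 .\qquad∎$$
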